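# Optimal Preprocessing in Heterogeneous Processing Networks, with a Sharp Uniqueness Threshold for Modal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that preprocesses its data for longer delivers measurements that are more accurate but older. Ballotta, Schenato and Carlone showed that this trade-off has a unique optimum when identical sensors with one common delay monitor a scalar system. This paper allows different sensors, individual delays, and vector states. The setting is continuous time, with reliable links, nondegenerate process noise, and a latency at each sensor that is a convex function of its own preprocessing time.

First, for scalar systems and log-concave precision curves, the estimation error has exactly one stationary point. That point is the global optimum, and no time-varying open-loop schedule improves on it. Second, when noise variances are inversely proportional to preprocessing time, the same holds in every dimension for networks that decouple into modes whose time scales differ by a factor of at most $3+2\sqrt2$. This constant is sharp. Third, for arbitrary detectable systems and compact delay ranges, the best cost over all open-loop schedules is the value of a convex program. Finally, the scalar problem is NP-hard if the sensors share a fusion delay that depends on their individual preprocessing times.

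**Index Terms.** Processing networks, processing latency, Kalman filtering, sensor fusion, sensor scheduling.

## I. Introduction

Sensors with onboard processors can refine their data before a fusion center receives them. The monitored system keeps moving in the meantime, so each sensor has to decide how long to compute. These decisions interact, because the value of a late measurement depends on what the other sensors have already reported.

Ballotta, Schenato and Carlone [1], [2] formalized this problem. Their main analytical result [1, Thm. 1] concerns a scalar system with drift $a$, observed by identical sensors that share one preprocessing delay $\tau$ and have noise variance $b/\tau$. The steady-state error has a unique minimizer. With constant communication and fusion delays, the minimizer solves

$$\rho\tau^3+a^2\tau^2=\tfrac14, \tag{1}$$

where $\rho$ is the aggregate signal-to-noise coefficient. Heterogeneous and multivariate networks are handled in [1] by a greedy search without a performance guarantee.

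**Related work on processing networks** has developed in other directions. The heterogeneous scalar problem, with sensor selection, is posed in [2, Problem 13]. Uniqueness of the jointly optimal delay and number of identical sensors is suggested there by simulations [2, Problem 12]. Tripathi et al. [3] co-design processing and channel access for agents that each monitor their own process. Ballotta et al. [4] learn time-varying policies for sensors that process one sample at a time. To the author's knowledge, no global optimality theorem is available for individual delays of sensors that observe a common state.

**Related work in control and optimization** provides several of the tools used here.

- Le Ny, Feron and Dahleh [5] show that fast periodic switching attains a convex bound for scheduling Kalman filters without delays. Theorem 3 adapts this idea to delays that are decision variables.
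- The optimality test in Theorem 3 is an equivalence theorem in the sense of Kiefer and Wolfowitz [6].
- The variational formula behind the proofs is that of minimum-energy estimation [7].
- The unimodality argument parallels the hazard-rate conditions of monopoly pricing [8], [9].
- Hardness of budgeted sensor selection for multivariate systems is known [10].

**This paper makes three contributions.** First, Theorem 1 extends [1, Thm. 1] to heterogeneous sensors, log-concave precision curves, convex latencies, and competition against all open-loop schedules. It also covers modal vector systems under a bound on their spread of time scales, and Theorem 2 shows that the bound is sharp for every power-law noise model (Section III).

Second, for the scalar models of [1], the paper generalizes (1) to heterogeneous networks with constant link and fusion delays, settles the uniqueness question of [2], and identifies two NP-hard variants (Sections III-A and III-B).

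Third, Theorem 3 characterizes optimal scheduling for arbitrary detectable systems with compact delay ranges (Section IV). All proofs are in the appendices.

## II. Preprocessing Design: Problem Formulation

### A. Network Model

**Dynamical system.** The state $x_t\in\mathbb R^n$ obeys
$$dx_t=Ax_t\,dt+Q^{1/2}dB_t,\qquad Q\succ0,$$
where $B_t$ is a standard Wiener process. The initial state is Gaussian with covariance $\Sigma_0\succ0$.

**Sensors.** Sensor $i\in\{1,\dots,V\}$ picks a preprocessing delay $\tau_i$ in a nonempty interval $\mathcal T_i\subseteq[0,\infty)$. It outputs $C_ix_t$ plus white noise of intensity $I/\phi_i(\tau_i)$, so $\phi_i$ is its *precision*. All noises and the initial state are independent. Set $S_i=C_i^TC_i\ne0$, and assume that $(A,\sum_iS_i)$ is detectable.

**Communication and fusion.** Links are reliable. A datum acquired at time $t$ can be used from time $t+d_i(\tau_i)$, where the *latency* $d_i$ includes preprocessing, communication and fusion. As in [1], acquisition continues while earlier data are being processed.

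The following assumption holds throughout.

**Assumption 1.** The functions $\phi_i,d_i$ are $C^2$ and satisfy $\phi_i>0$, $\phi_i'>0$, $d_i\ge0$ and $d_i''\ge0$ on $\mathcal T_i$. At each endpoint that does not belong to $\mathcal T_i$, including $\infty$, either $\phi_i\to0$ or $d_i\to\infty$.

*Remark 1 (Relation to [1]).* The precisions $\tau/b$, $\tau^\gamma/b$ and $e^{\gamma\tau}/b$ of [1] are admissible. So are the latencies $\tau+\delta_i+c_i/\tau$, where $\delta_i$ includes a constant total fusion delay. A homogeneous network with a common delay acts as one sensor with latency $\tau+\tau_c(\tau)+V\tau_f(\tau)$. This is convex whether the communication and fusion delays $\tau_c,\tau_f$ are constant or proportional to $1/\tau$. Hence every network in [1, Thm. 1] is covered. Individually varying fusion delays are treated in Proposition 3.

### B. Estimation Cost

**Constant delays.** Let $s\ge0$ denote the age of a datum. The information available at age $s$ is the *profile*

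$$G_\tau(s)=\sum_i\phi_i(\tau_i)S_i\,\mathbf 1\{d_i(\tau_i)\le s\}. \tag{2}$$

Running the Kalman filter from the oldest data to the newest gives

$$-P'(s)=AP+PA^T+Q-PG(s)P. \tag{3}$$

This is the continuous-time form of the computation in [1, Thm. 2]. In steady state, $P(s)$ equals the stabilizing algebraic Riccati solution $P_\infty$ for all $s\ge\bar s:=\max_id_i(\tau_i)$. The cost is $J(\tau)=\operatorname{tr}P(0)$.

**Schedules.** A *schedule* consists of measurable maps $t\mapsto\tau_i(t)\in\mathcal T_i$, fixed in advance, with values in a compact subset of $\mathcal T_i$ on each bounded time interval. The datum acquired at time $t$ is processed for $\tau_i(t)$. If $\Sigma_t$ is the error covariance given all data usable at time $t$, the cost of the schedule is
$$\bar J=\liminf_{T\to\infty}\frac1T\int_0^T\operatorname{tr}\Sigma_t\,dt .$$

**Problem 1.** Minimize $J$ over constant delays, and $\bar J$ over schedules.

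Two further objects are needed. For compactly supported probability measures $\mu=(\mu_i)$ on the intervals $\mathcal T_i$, define

$$G_\mu(s)=\sum_iS_i\int\phi_i(\theta)\mathbf 1\{d_i(\theta)\le s\}\,d\mu_i(\theta), \tag{4}$$

and define $J(\mu)$ through (3). Constant delays are point masses. Next, let $Z_\mu$ solve

$$Z'=-MZ,\qquad Z(0)=P(0),\qquad M=A+QP^{-1}. \tag{5}$$

The *value* of delay $\theta$ at sensor $i$ is

$$v_i^\mu(\theta)=\phi_i(\theta)\,W_i(d_i(\theta)),\qquad W_i(s)=\int_s^\infty\|C_iZ_\mu(r)\|^2dr. \tag{6}$$

Matrix norms are Frobenius norms.

## III. Scalar and Modal Analysis

**Definition 1.** A network is *modal with spread $K\ge1$* if, in some basis that need not be orthogonal, $A$, $Q$ and all $S_i$ are diagonal, with entries $a_k$, $q_k$ and $\sigma_{ik}>0$, and
$$|a_k|\le K|a_l|,\qquad \rho_{ik}\le K^2\rho_{il}\qquad\text{for all }i,k,l,$$
where $\rho_{ik}=q_k\sigma_{ik}$.

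Thus $K$ bounds the ratios between the modal rates $|a_k|$ and between the filtering rates $\sqrt{\rho_{ik}}$. Every scalar network is modal with spread $1$. An invertible symmetric $A$ with isotropic noise and isotropic sensors gives a modal network whose spread is the condition number of $A$.

Call $\tau$ *stationary* if $\partial_iJ(\tau)(\theta-\tau_i)\ge0$ for all $i$ and all $\theta\in\mathcal T_i$. In the interior, this means $\nabla J(\tau)=0$.

**Theorem 1 (Optimal preprocessing for heterogeneous networks).** *Consider a modal network with spread $K$, and suppose that*

$$\Big(\frac{\phi_i}{\phi_i'}\Big)'\ \ge\ \chi(K):=\frac{(K-1)^2}{4K}\qquad\text{on }\mathcal T_i,\text{ for every }i. \tag{7}$$

*Then:*

1. *$J$ is continuously differentiable and has exactly one stationary point $\tau^*$, which is its unique global minimizer.*
2. *Every schedule satisfies $\bar J\ge J(\tau^*)$.*

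*Condition (7) holds for every scalar network with log-concave precisions. For $\phi_i(\tau)=\tau/b_i$ it holds, in any dimension, exactly when $K\le3+2\sqrt2$.*

*Proof.* See Appendix B. ∎

The uniqueness statement of [1, Thm. 1] is the case $n=V=1$ with $\phi(\tau)=\tau/b$. Even there, part 2 adds that alternating between short and long computations never helps.

The proof does not use joint quasi-convexity of $J$. It shows that each value function (6) is unimodal, which makes every stationary point a saddle point of a variational problem. The next result shows that the constant in (7) cannot be lowered.

**Theorem 2 (Sharpness).** *Let $\gamma>0$ and $\delta\ge0$, and let $K>1$ satisfy $\chi(K)>1/\gamma$. There is a stable two-state modal network with spread $K$ and a single sensor, with $\phi(\tau)=\tau^\gamma$ and $d(\tau)=\tau+\delta$ on $(0,\infty)$, such that:*

1. *$J$ has at least two global minimizers.*
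2. *A periodic schedule is strictly better than every constant delay.*

*Proof.* See Appendix D. ∎

For $\phi=\tau^\gamma$, the left side of (7) equals $1/\gamma$. The exact threshold on the spread is therefore
$$K_\gamma=\big(\sqrt{1+1/\gamma}+\sqrt{1/\gamma}\big)^2,\qquad K_1=3+2\sqrt2 .$$

### A. Computation and Sensitivity of the Optimal Delays

Theorem 1 gives a guarantee for an exact, repeated version of the sensor-wise descent of [1].

**Corollary 1.** *Under the hypotheses of Theorem 1, with compact intervals $\mathcal T_i$, cyclically minimizing $J$ over one delay at a time converges to $\tau^*$ from any starting point.*

*Proof.* See Appendix B. ∎

More can be said for a scalar system with $A=a$, $Q=q$, $\phi_i=\tau/b_i$ and $d_i=\tau+\delta_i$ on $(0,\infty)$. Put $\rho_i=qS_i/b_i$, and label the sensors so that $\delta_1\le\dots\le\delta_V$.

Given a trial value $\theta>0$, set $\tau_V=\theta$, $m_V=1/(2\theta)$ and $U_V=m_V^2$. For $i=V,\dots,2$, do the following.

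1. Set $U_{i-1}=\max\{U_i-\rho_i\tau_i,0\}$.
2. Solve $y''=U_{i-1}y$ with $y(0)=1$ and $y'(0)=m_i$. Put $\Lambda(r)=\big(\tau_i+\int_0^ry^2\big)/y(r)^2$.
3. Find $r_i\ge0$ with $r_i+\Lambda(r_i)=\tau_i+\delta_i-\delta_{i-1}$.
4. Set $\tau_{i-1}=\Lambda(r_i)$ and $m_{i-1}=y'(r_i)/y(r_i)$.

Denote the output by $\tau(\theta)$.

**Proposition 1 (Heterogeneous form of the cubic).** *In this scalar model:*

1. *If $\delta_i=\delta_j$, then $\tau_i^*=\tau_j^*$, whatever the values of $\rho_i,\rho_j$. If $\delta_i<\delta_j$, then $\tau_i^*>\tau_j^*$ and $\tau_i^*+\delta_i<\tau_j^*+\delta_j$.*
2. *The recursion is well defined, and $\tau^*=\tau(\theta^*)$, where $\theta^*$ is the only positive solution of*

$$\theta^2\Big(a^2+\sum_i\rho_i\tau_i(\theta)\Big)=\frac14 . \tag{8}$$

3. *The left side of (8) is below $1/4$ for $\theta<\theta^*$ and above it for $\theta>\theta^*$. Moreover, $\theta^*$ is at most the positive root of (1) with $\rho=\sum_i\rho_i$.*

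*Proof.* See Appendix E. ∎

One bisection therefore finds all the delays, and each step solves $V-1$ monotone scalar equations. Sensors with slower links should preprocess less, and sensor accuracy plays no role in this ordering. The recursion does not involve $a$, so (8) also shows that $\tau_V^*$ strictly decreases with $a^2$.

### B. Number of Sensors and Fusion Delays

The next result answers the question of [2, Problem 12].

**Proposition 2.** *Let $N\in\{1,\dots,V\}$ identical sensors monitor a scalar system with a common delay $\tau$, precision $\tau/b$, and latency $\tau+\tau_c(\tau)+N\tau_f(\tau)$. Let $\tau_c$ and $\tau_f$ each be constant or proportional to $1/\tau$. Then the optimal pair $(N,\tau)$ is unique, except that two consecutive values of $N$ may tie.*

*Proof.* See Appendix F. ∎

For heterogeneous sensors, coupling through the fusion delay makes the problem hard.

**Proposition 3.** *For scalar Brownian motion and precisions $\tau/b_i$, with rational input data, it is NP-hard to decide whether the infimum of the cost is at most a given number in either of these cases:*

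1. *All sensors are active, and sensor $i$ has latency $\tau_i+c_i/\tau_i+\sum_jf_j/\tau_j$.*
2. *The active set $\mathcal S$ is also optimized, and sensor $i\in\mathcal S$ has latency $\tau_i+\delta+\sum_{j\in\mathcal S}f_j$.*

*In the first case, the infimum need not be attained.*

*Proof.* See Appendix F. ∎

Theorem 1 therefore cannot be extended to latencies coupled as in the first case.

## IV. General Multivariate Analysis

Without the modal hypothesis, uniqueness can be recovered by optimizing distributions of delays.

**Theorem 3 (Optimal scheduling).** *Consider any network of Section II with compact intervals $\mathcal T_i$.*

1. *The map $\mu\mapsto J(\mu)$ is convex and attains its minimum $J^*$. All minimizers have the same profile. For a single sensor, the minimizer is unique.*
2. *A vector $\mu$ is optimal if and only if each $\mu_i$ is concentrated on the maximizers of $v_i^\mu$. For every $\mu$,*

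$$J(\mu)-J^*\le\sum_i\Big(\max v_i^\mu-\int v_i^\mu\,d\mu_i\Big). \tag{9}$$

3. *The infimum of $\bar J$ over all schedules equals $J^*$. For every $\mu$, there are $h$-periodic schedules with $\limsup_t\operatorname{tr}\Sigma_t\le J(\mu)+O(h)$ as $h\to0$.*

*Proof.* See Appendix C. ∎

Applied to point masses, (9) certifies the quality of any proposed constant delays, using $V$ one-dimensional maximizations.

*Example 1 (Scheduling can gain an unbounded factor).* Take one sensor with $\phi(\tau)=d(\tau)=\tau$. Take two modes with $a_1=-1$, $a_2=-\alpha$, $q_k=2|a_k|$ and $\rho_{1k}=|a_k|^3/\eta^3$. Then $J(\tau)=\pi(\tau)+\pi(\alpha\tau)$, where
$$\pi(u)=1-e^{-2u}+\frac{2e^{-2u}}{1+\sqrt{1+u/\eta^3}} .$$
Fix $\eta>0$. Since $\pi\to1$ at both $0$ and $\infty$, every constant delay has $J\ge1/2$ once $\alpha$ is large.

Now mix the delays $\eta$ and $\eta/\alpha$ equally. Each mode receives half the precision at the delay suited to it. Discarding the other half bounds its variance by $2\eta+2\sqrt2\,\eta$. By Theorem 3, some periodic schedule has cost below $10\eta$.

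## V. Conclusions and Future Work

For scalar systems with log-concave precisions and uncoupled convex latencies, heterogeneous preprocessing has one stationary point, and that point is optimal among all open-loop schedules. For modal systems with power-law noise, this persists up to an exact threshold on the spread of time scales. For general detectable systems with compact delay ranges, a convex program gives the optimal scheduling cost.

The results do not cover discrete time, packet loss, data-dependent policies, or sensors that process one sample at a time as in [4]. It also remains open to find a sharp uniqueness condition for constant delays in networks that are not modal.

## Appendix A: A Variational Formula

The following standard facts are used [11]. If $Q\succ0$ and $(A,G)$ is detectable, the algebraic Riccati equation has a unique solution $P_\infty\succ0$. It is stabilizing, depends continuously on $G$, and attracts the Riccati flow.

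The algebraic equation gives $-(A+QP_\infty^{-1})=P_\infty(A-P_\infty G)^TP_\infty^{-1}$, which is Hurwitz. Hence $Z_\mu$ in (5) is invertible at every age and decays exponentially.

Suppose that profiles of the form (4) are uniformly bounded and constant beyond a common age. Suppose also that they converge to such a profile in $L^1$ up to that age, and that their final values converge. Continuous dependence for (3) and (5) then shows that the functions $Z_\mu$ converge uniformly and in $L^2$. This is referred to below as *continuity of $Z_\mu$*.

Let $P\succ0$ solve (3) on $[0,t]$ for a bounded measurable $G\succeq0$. For a matrix-valued $Z\in H^1(0,t)$, put
$$E_t^G(Z)=\int_0^t\Big(\|Q^{-1/2}(Z'+AZ)\|^2+\operatorname{tr}Z^TGZ\Big)ds .$$
Equation (3) gives $(P^{-1})'=P^{-1}A+A^TP^{-1}+P^{-1}QP^{-1}-G$. Differentiating $\operatorname{tr}Z^TP^{-1}Z$ and integrating yields

$$E_t^G(Z)+\|P(t)^{-1/2}Z(t)\|^2=\|P(0)^{-1/2}Z(0)\|^2+\int_0^t\|Q^{-1/2}(Z'+MZ)\|^2ds. \tag{10}$$

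Also $\|P(0)^{-1/2}Z(0)\|^2\ge2\operatorname{tr}Z(0)-\operatorname{tr}P(0)$, with equality only for $Z(0)=P(0)$. Therefore

$$\operatorname{tr}P(0)=\max_Z\Big[2\operatorname{tr}Z(0)-E_t^G(Z)-\|P(t)^{-1/2}Z(t)\|^2\Big]. \tag{11}$$

For $Z\in H^1(0,\infty)$, define
$$\Phi(Z)=2\operatorname{tr}Z(0)-\int_0^\infty\|Q^{-1/2}(Z'+AZ)\|^2ds,$$
and let $v_i^Z$ be (6) with $Z$ in place of $Z_\mu$.

**Lemma 1.** *For every network of Section II:*

(a) *$J(\mu)\ge\Phi(Z)-\sum_i\int v_i^Zd\mu_i$, with equality exactly when $Z=Z_\mu$.*

(b) *If $Z_\mu=Z_\nu$, then $G_\mu=G_\nu$.*

(c) *Every schedule satisfies $\bar J\ge\Phi(Z_\mu)-\sum_i\sup v_i^\mu$, for every $\mu$.*

(d) *On constant delays, $J$ is $C^1$ and $\partial_iJ(\tau)=-(v_i^\tau)'(\tau_i)$.*

*Proof.* (a) Let $t\to\infty$ in (10). The terminal term vanishes, and Fubini's theorem gives $\int_0^\infty\operatorname{tr}Z^TG_\mu Z=\sum_i\int v_i^Zd\mu_i$. Equality requires $Z(0)=P(0)$ and $Z'=-MZ$.

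(b) The function $Z_\mu$ determines $M=-Z_\mu'Z_\mu^{-1}$, and hence $P$. Equation (3) then determines the right-continuous function $G_\mu$.

(c) The covariance $\Sigma_t$ equals $P(0)$, where $P$ solves (3) with $P(t)=\Sigma_0$ and
$$G_t(s)=\sum_i\phi_i(\tau_i(t-s))S_i\,\mathbf 1\{d_i(\tau_i(t-s))\le s\}.$$
Using $Z=Z_\mu$ in (11) gives
$$\operatorname{tr}\Sigma_t\ge\Phi(Z)-\int_0^t\operatorname{tr}Z^TG_tZ\,ds-\|\Sigma_0^{-1/2}Z(t)\|^2 .$$
Integrate over $t\in[0,T]$ and substitute $r=t-s$. The double integral is at most
$$\sum_i\int_0^Tv_i^\mu(\tau_i(r))\,dr\le T\sum_i\sup v_i^\mu .$$
The integral of the last term is bounded in $T$. Divide by $T$ and let $T\to\infty$.

(d) Applying (a) with $Z_\tau$ and with $Z_{\tilde\tau}$ gives
$$\sum_i\big[v_i^\tau(\tau_i)-v_i^\tau(\tilde\tau_i)\big]\le J(\tilde\tau)-J(\tau)\le\sum_i\big[v_i^{\tilde\tau}(\tau_i)-v_i^{\tilde\tau}(\tilde\tau_i)\big].$$
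By continuity of $Z_\tau$, the derivative $(v_i^\tau)'(\theta)$ is jointly continuous in $(\tau,\theta)$. The mean value theorem finishes the proof. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

Fix constant delays $\tau$ and a sensor $i$. Write $W=W_i$, $w=-W'>0$, $L=W/w$ and $\chi=\chi(K)$.

**Lemma 2.** *In a modal network with spread $K$, one has $L'\le\chi$ on $[0,\infty)$, with strict inequality on $[0,\bar s)$.*

*Proof.* In the modal basis, $P$ is diagonal with entries $p_k$, and $M$ is diagonal with entries $m_k=a_k+q_k/p_k$. Equation (3) becomes

$$m_k'=m_k^2-U_k,\qquad U_k(s)=a_k^2+\sum_j\rho_{jk}\phi_j(\tau_j)\mathbf 1\{d_j(\tau_j)\le s\}, \tag{12}$$

with $m_k=\sqrt{U_k(\bar s)}>0$ on $[\bar s,\infty)$. Each $U_k$ is nondecreasing and jumps at $\bar s$, and $U_k\le K^2U_l$.

The next three steps use one elementary fact. If $D'\le gD$ almost everywhere, then $De^{-\int g}$ is nonincreasing, so nonnegativity or positivity of $D$ propagates backward.

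*Positivity.* Since $m_k'\le m_k^2$ and $m_k(\bar s)>0$, we have $m_k>0$ everywhere.

*Monotonicity.* For $h>0$, the function $D(s)=m_k(s+h)-m_k(s)$ vanishes on $[\bar s,\infty)$ and satisfies
$$D'=\big(m_k(s+h)+m_k(s)\big)D-\big(U_k(s+h)-U_k(s)\big).$$
The last bracket is nonnegative, and it is positive just before $\bar s$. Hence $D(s)>0$ for $s<\bar s$. So $m_k$ is nondecreasing, and strictly increasing on $[0,\bar s]$.

*Comparison.* Since $m_l'\ge0$ and $K\ge1$,
$$Km_l'\le K^2m_l'=(Km_l)^2-K^2U_l\le(Km_l)^2-U_k .$$
Thus $D=Km_l-m_k$ satisfies $D'\le(Km_l+m_k)D$ and $D(\bar s)\ge0$. It follows that $m_k\le Km_l$ at every age.

Let $T$ be the matrix of the modal basis. By (5), $Z_\tau=T\operatorname{diag}(z_k)T^T$, with $z_k>0$ and $z_k'=-m_kz_k$. Consequently
$$w=\sum_k\omega_k,\qquad \omega_k=|Te_k|^2\sigma_{ik}z_k^2,\qquad \omega_k'=-2m_k\omega_k .$$
Monotonicity of $m_k$ gives $W\le\sum_k\omega_k/(2m_k)$, strictly on $[0,\bar s)$. With $\beta_k=\omega_k/w$,
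$$L'=-1-\frac{Ww'}{w^2}\le-1+\Big(\sum_k\beta_km_k\Big)\Big(\sum_k\frac{\beta_k}{m_k}\Big),$$
again strictly on $[0,\bar s)$. For probability weights and positive numbers whose ratios are at most $K$, the Kantorovich inequality [12] bounds the product by $(K+1)^2/(4K)=1+\chi$. ∎

**Lemma 3.** *Assume also (7), and write $v=v_i^\tau$. If $v'(\theta_0)(\theta-\theta_0)\le0$ for all $\theta\in\mathcal T_i$, then $\theta_0$ maximizes $v$. At most one maximizer $\theta$ satisfies $d_i(\theta)\le\bar s$.*

*Proof.* Drop the index $i$ and put $\ell=\phi/\phi'>0$. Then

$$v'=-\phi'\,w(d)\,e,\qquad e=\ell d'-L(d). \tag{13}$$

Where $d'\le0$, we have $e<0$. By convexity, the set where $d'>0$ is empty or a right subinterval. On it, (7) and Lemma 2 give
$$e'=(\ell'-L'(d))d'+\ell d''\ge0,$$
with strict inequality where $d<\bar s$. Thus $e$ is nondecreasing from any point at which it is nonnegative. This proves the first claim.

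If $\theta_1<\theta_2$ are both maximizers, then $e(\theta_1)\ge0\ge e(\theta_2)$, so $e\equiv0$ between them. This forces $d'>0$ and $d\ge\bar s$ there. Hence $d(\theta_2)>\bar s$. ∎

**Proof of Theorem 1.** *Existence.* Take a minimizing sequence whose coordinates converge in $[0,\infty]$. Let $\mathcal S$ be the set of sensors whose limit lies in $\mathcal T_i$. Define $\hat\tau$ by these limits on $\mathcal S$, and arbitrarily elsewhere.

If $Z\in H^1$ has bounded support and $i\notin\mathcal S$, Assumption 1 implies that $v_i^Z$ tends to zero along the sequence. Lemma 1(a) gives
$$\inf J\ge\Phi(Z)-\sum_{i\in\mathcal S}v_i^Z(\hat\tau_i).$$
The right side is continuous on $H^1$, so the inequality holds for all $Z\in H^1$ by density. Taking $Z=Z_{\hat\tau}$ yields
$$\inf J\ge J(\hat\tau)+\sum_{i\notin\mathcal S}v_i^{\hat\tau}(\hat\tau_i).$$
Each term of the sum is positive. So $\mathcal S$ contains all sensors and $\hat\tau$ is a minimizer. In particular, it is stationary.

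*Global optimality.* Let $\tau^*$ be any stationary point, and write $v_i^*=v_i^{\tau^*}$. By Lemmas 1(d) and 3, each $\tau_i^*$ maximizes $v_i^*$. For every $\tau$, Lemma 1(a) gives

$$J(\tau)\ge\Phi(Z_{\tau^*})-\sum_iv_i^*(\tau_i)\ge\Phi(Z_{\tau^*})-\sum_iv_i^*(\tau_i^*)=J(\tau^*). \tag{14}$$

Lemma 1(c) gives the same lower bound for every schedule.

*Uniqueness.* Suppose $J(\tau)=J(\tau^*)$. Equality in the first step of (14) gives $Z_\tau=Z_{\tau^*}$, and hence $G_\tau=G_{\tau^*}$. The two delay vectors therefore have the same largest latency $\bar s$. Equality in the second step shows that $\tau_i$ maximizes $v_i^*$. Both $\tau_i$ and $\tau_i^*$ have latency at most $\bar s$, so they coincide by Lemma 3.

Finally, $(\phi/\phi')'\ge0$ is equivalent to log-concavity. For $\phi=\tau/b$, condition (7) reads $K^2-6K+1\le0$, that is, $K\le3+2\sqrt2$. ∎

**Proof of Corollary 1.** Apply Theorem 1 with all intervals but one reduced to points. Each coordinate minimization has a unique solution, so by compactness one sweep is a continuous map $\mathcal F$. Moreover $J(\mathcal F\tau)<J(\tau)$ unless $\tau$ is minimal in every coordinate, in which case $\tau=\tau^*$. The costs of the iterates converge, so every limit point satisfies $J(\mathcal F\tau)=J(\tau)$. It therefore equals $\tau^*$. ∎

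## Appendix C: Proof of Theorem 3

*Convexity and existence.* By Lemma 1(a), $J$ is a supremum of weakly continuous affine functions of $\mu$. It is therefore convex and lower semicontinuous on a weakly compact set, and it attains its minimum.

If $G_\mu\ne G_\nu$, then $Z_{(\mu+\nu)/2}$ cannot equal both $Z_\mu$ and $Z_\nu$. Lemma 1(a) then gives

$$J\big(\tfrac{\mu+\nu}2\big)<\tfrac12J(\mu)+\tfrac12J(\nu). \tag{15}$$

So all minimizers have the same profile.

*Optimality test.* Lemma 1(a) with $Z=Z_\mu$ gives (9), and hence sufficiency. For necessity, let $\mu$ be optimal. Form $\mu^h$ by replacing $\mu_i$ with its mixture with a point mass at $\theta$, the latter having weight $h$. Lemma 1(a) gives
$$0\le J(\mu^h)-J(\mu)\le-h\Big(v_i^{\mu^h}(\theta)-\int v_i^{\mu^h}d\mu_i\Big).$$
Divide by $h$ and use continuity of $Z_\mu$. This gives $v_i^\mu(\theta)\le\int v_i^\mu d\mu_i$ for every $\theta$, as required.

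*A single sensor.* All minimizers have the same value function $v$, and they are concentrated on its compact set of maximizers. The map $d$ is injective on that set, because $v=\phi\,W(d)$ and $\phi$ is strictly increasing. The profile determines the image of the measure $\phi\,d\mu$ under $d$, and therefore determines $\mu$.

*Schedules.* Lemma 1(c) at an optimal $\mu$ gives $\bar J\ge J^*$.

For the converse, fix any $\mu$. Extend the quantile function of $\mu_i$ to a $1$-periodic function $\vartheta_i$, and use $\tau_i(t)=\vartheta_i(t/h)$. Let $G_t^h$ be the resulting profile at time $t$. The constants below do not depend on $t$ or $h$.

On each interval $[jh,(j+1)h]\subseteq[0,t]$, the integrals of $G_t^h$ and $G_\mu$ both lie between $hG_\mu(jh)$ and $hG_\mu((j+1)h)$ in the semidefinite order. Telescoping, and bounding the last incomplete period, gives
$$\Big\|\int_0^s(G_t^h-G_\mu)\,dr\Big\|\le Ch\qquad(0\le s\le t).$$

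Let $\mathcal E(Z)=E_t^{G_\mu}(Z)+\|\Sigma_0^{-1/2}Z(t)\|^2$, and define $\mathcal E^h$ in the same way with $G_t^h$. Integration by parts gives
$$|\mathcal E^h(Z)-\mathcal E(Z)|\le C_1h\big(\|Z\|_{H^1(0,t)}^2+\|Z(t)\|^2\big).$$

For $t$ beyond all latencies, apply (10) with the steady-state solution for $\mu$. The system $Z'=-MZ+u$ has bounded coefficients and is uniformly exponentially stable. So the right side of (10) dominates a constant multiple of $\|Z\|_{H^1(0,t)}^2$. Since $\Sigma_0^{-1}$ dominates a positive multiple of $P_\infty^{-1}$,
$$\mathcal E(Z)\ge c\big(\|Z\|_{H^1(0,t)}^2+\|Z(t)\|^2\big)$$
for some $c>0$. Hence $\mathcal E^h\ge(1-C_2h)\mathcal E$. For small $h$, formula (11) and a rescaling of $Z$ give
$$\operatorname{tr}\Sigma_t\le(1-C_2h)^{-1}\max_Z\big[2\operatorname{tr}Z(0)-\mathcal E(Z)\big].$$
The maximum is $\operatorname{tr}P(0)$ for the solution of (3) with profile $G_\mu$ and $P(t)=\Sigma_0$. It tends to $J(\mu)$ as $t\to\infty$. ∎

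## Appendix D: Proof of Theorem 2

Let $\alpha_1=1/2$ and $\alpha_2=K/2$. Take $a_k=-\alpha_k$ and $\sigma_{1k}=\varepsilon/q_k$, with $q_1,q_2>0$ to be chosen. This network has spread $K$. With $\kappa_k=\sqrt{\alpha_k^2+\varepsilon\tau^\gamma}$, solving (3) gives
$$p_k(0)=\frac{q_k}{2\alpha_k}-\frac{\varepsilon q_ke^{-2\alpha_k\delta}}{8\alpha_k^3}\,h_k^\varepsilon(\tau),\qquad h_k^\varepsilon(\tau)=\tau^\gamma e^{-2\alpha_k\tau}\Big(\frac{2\alpha_k}{\alpha_k+\kappa_k}\Big)^2 .$$
For any $\varepsilon>0$ and $\lambda\in(0,1)$, we can choose $q_1,q_2$ so that $J$ is a constant minus
$$H_\lambda^\varepsilon=\lambda h_1^\varepsilon+(1-\lambda)h_2^\varepsilon .$$
As $\varepsilon\to0$, the convergence $h_k^\varepsilon\to h_k^0$ is locally uniform. It is in fact uniform on $[0,\infty)$, because $0\le h_k^\varepsilon\le h_k^0$ and $h_k^0$ vanishes at infinity.

Put $\tau_0=\gamma(1+1/K)/2$. We claim that $\tau_0$ maximizes $H_\lambda^0$ for no $\lambda\in[0,1]$. Write $H_\lambda^0=\tau^\gamma W$, where $W=\lambda e^{-\tau}+(1-\lambda)e^{-K\tau}$. Set $w=-W'$, $L=W/w$ and $\beta=\lambda e^{-\tau}/w$. Then
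$$(H_\lambda^0)'=\gamma\tau^{\gamma-1}w\,(L-\tau/\gamma),\qquad L=\beta+\frac{1-\beta}K,\qquad L'=-1+L\big(\beta+K(1-\beta)\big).$$
If the derivative of $H_\lambda^0$ vanishes at $\tau_0$, then $\beta=1/2$ there. This gives $L'(\tau_0)=\chi(K)>1/\gamma$, so $\tau_0$ is a strict local minimum. The claim follows.

By compactness, $\max H_\lambda^0-H_\lambda^0(\tau_0)$ is bounded away from zero for $\lambda\in[0,1]$. The same holds for $H_\lambda^\varepsilon$ when $\varepsilon$ is small. Now consider the continuous function
$$D^\varepsilon(\lambda)=\max_{[0,\tau_0]}H_\lambda^\varepsilon-\max_{[\tau_0,\infty)}H_\lambda^\varepsilon .$$
The unique maximizers of $h_2^0$ and $h_1^0$ are $\gamma/K<\tau_0$ and $\gamma>\tau_0$. So $D^\varepsilon(0)>0>D^\varepsilon(1)$ for small $\varepsilon$, and $D^\varepsilon$ has a zero in $(0,1)$. At this zero, $J$ has global minimizers $\theta_1,\theta_2$ with $0<\theta_1<\tau_0<\theta_2$.

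Their profiles differ, so (15) shows that their equal mixture has strictly smaller cost. Theorem 3 on the interval $[\theta_1,\theta_2]$ provides the periodic schedule. ∎

## Appendix E: Proof of Proposition 1

In the scalar case, all $W_i$ are proportional, so the function $L$ is common to all sensors. By Lemma 2 it is nonincreasing, and strictly decreasing on $[0,\bar s]$. With $s_i=\tau_i+\delta_i$, equation (13) shows that stationarity means

$$\tau_i=L(s_i),\qquad\text{equivalently}\qquad s_i-L(s_i)=\delta_i . \tag{16}$$

Since $s-L(s)$ is strictly increasing, part 1 follows.

For the recursion, we show by downward induction that $m_i^2\ge U_i$ and $0<2m_i\tau_i\le1$. Both hold for $i=V$. Put $\eta=y'/y>0$. Then $\eta'=U_{i-1}-\eta^2$ and $\eta(0)\ge\sqrt{U_{i-1}}$. So $\eta$ is nonincreasing and stays at least $\sqrt{U_{i-1}}$. Furthermore,
$$\Lambda'=1-2\eta\Lambda,\qquad \Lambda''=-2\eta'\Lambda-2\eta\Lambda'\ge-2\eta\Lambda' .$$
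Since $\Lambda'(0)\ge0$, we get $\Lambda'\ge0$ everywhere. This propagates the induction.

It also shows that $r+\Lambda(r)$ has slope at least one. So $r_i$ exists, is unique, and is continuous in $\theta$, and

$$\theta\le\tau_i(\theta)\le\theta+\delta_V-\delta_i . \tag{17}$$

For any delays with $s_1\le\dots\le s_V$, equations (5) and (12) give $Z''=UZ$ and $L(s_V)=1/(2\sqrt{U(s_V)})$. Between $s_{i-1}$ and $s_i$, the coefficient $U$ equals $a^2+\sum_{j<i}\rho_j\tau_j$. Suppose that $m_i=m(s_i)$, that $\tau_i=L(s_i)$, and that $U_{i-1}$ equals this coefficient. Then, for $0\le r\le s_i-s_{i-1}$,
$$y(r)=Z(s_i-r)/Z(s_i),\qquad \Lambda(r)=L(s_i-r).$$
By (16) and induction, the recursion started at $\theta=\tau_V^*$ reproduces $\tau^*$ and satisfies (8).

Conversely, let $\theta$ satisfy (8). Then $U_i=a^2+\sum_{j\le i}\rho_j\tau_j$ for all $i$, and $s_i-s_{i-1}=r_i\ge0$. The same induction shows that $\tau(\theta)$ satisfies (16). By Theorem 1, $\tau(\theta)=\tau^*$. This proves part 2.

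By (17), the continuous left side of (8) tends to $0$ as $\theta\to0$. It is also at least $a^2\theta^2+\theta^3\sum_i\rho_i$. Together with uniqueness of the solution, this proves part 3. ∎

## Appendix F: Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Let $\kappa=\sqrt{a^2+\rho_1N\tau}$, and let $d$ be the latency. Solving (3) gives
$$J=\frac q{2a}\big(e^{2a(d+\psi)}-1\big),\qquad \psi=\frac1{2a}\log\frac{\kappa+a}{\kappa-a}.$$
For $a=0$, these read $J=q(d+\psi)$ and $\psi=1/\kappa$. In all cases $J$ is strictly increasing in $d+\psi$.

As a function of $u=\log N+\log\tau$, the derivative of $\psi$ is $-1/(2\kappa)$, which is strictly increasing. The term $\tau$ in $d$ is strictly convex in $\log\tau$. The remaining terms of $d$ are convex in $(\log N,\log\tau)$. So $d+\psi$ is strictly convex in these two variables.

For each real $N>0$, the minimum over $\tau$ is attained at a unique point by Theorem 1. The resulting minimum of $d+\psi$ is strictly convex in $\log N$. On $\{1,\dots,V\}$ it has either one minimizer or two consecutive ones. ∎

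**Proof of Proposition 3.** Subset Sum is NP-complete [13]. After rescaling, it asks whether some subset of given positive rationals $\zeta_1,\dots,\zeta_V$ sums to $1$. Take $a=0$ and $q=S_i=1$. A delay common to all sensors then simply adds to the variance.

*Case 1.* Set $\phi_i=4\zeta_i\tau$, $c_i=1/2$ and $f_i=\zeta_i/4$. The cost is
$$\tilde J(\tau)=J(\tau)+\sum_i\frac{\zeta_i}{4\tau_i},$$
where $J$ uses the latency $d(\tau)=\tau+1/(2\tau)$.

For the profile $4\cdot\mathbf 1\{s\ge3/2\}$, the variance is $2$. The solution of (5) is $Z(s)=2-s$ on $[0,3/2]$, and $Z(s)=\frac12e^{-2(s-3/2)}$ afterward. Put $W(s)=\int_s^\infty Z^2$ and $L=W/Z^2$. Then
$$\int_0^\infty (Z')^2=\tfrac74,\qquad W(\tfrac32)=\tfrac1{16},\qquad L(\tfrac32)=\tfrac14 .$$

Let $u(\tau)=16\tau^2W(d(\tau))$. Formula (13) applies with $\ell=\tau/2$. Here $e(1)=0$, and $e'>0$ wherever $d'>0$, because $L'\le0$. So $u$ increases strictly up to $u(1)=1$ and then decreases strictly. Lemma 1(a), applied to $\lambda Z$, gives

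$$\tilde J(\tau)\ge4\lambda-\frac74\lambda^2+\sum_i\frac{\zeta_i}{4\tau_i}\big(1-\lambda^2u(\tau_i)\big)\qquad(\lambda\in\mathbb R). \tag{18}$$

Taking $\lambda=1$ shows that $\tilde J\ge9/4$.

Suppose that a subset sums to $1$. Set $\tau_i=1$ on it and let the other delays tend to infinity. Additional sensors cannot increase $J$, so $\tilde J\le9/4+o(1)$.

Conversely, suppose that $\tilde J\to9/4$ along a sequence. By (18) with $\lambda=1$, there is a subsequence along which each $\tau_i$ tends to $1$ or to $\infty$. Let $\zeta$ be the sum of the $\zeta_i$ with $\tau_i\to1$. Passing to the limit in (18) gives
$$\frac94\ge4\lambda-\frac74\lambda^2+\frac\zeta4(1-\lambda^2)\qquad\text{for all }\lambda .$$
Equality holds at $\lambda=1$, so the derivative $(1-\zeta)/2$ vanishes there. Thus $\zeta=1$.

Hence $\inf\tilde J=9/4$ exactly for positive instances. Attaining this value requires all $\tau_i=1$ and $\sum_i\zeta_i=1$. The infimum is therefore not attained in a positive instance with $\sum_i\zeta_i>1$.

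*Case 2.* Set $\phi_i=\zeta_i\tau/4$ and $f_i=\zeta_i$. For a nonempty active set with $\zeta=\sum_{i\in\mathcal S}\zeta_i$, Proposition 1 shows that all optimal delays equal $\zeta^{-1/3}$. The cost is $3\zeta^{-1/3}+\zeta+\delta$. This is at least $4+\delta$, with equality exactly when $\zeta=1$. ∎
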